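\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\NC}{\ensuremath{\mathcal{NC}}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\BN}{\mathrm{BN}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\Avg}{Avg}

\title{Batch Normalization and Weight Decay Minimize Depth:\\ Neural Collapse in the Hidden Layers of Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
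\maketitle

\begin{abstract}
In very deep classifiers, Neural Collapse (\NC) is observed to set in after a number of layers that depends on the data and not on the depth of the network. We prove that batch normalization (BN) and weight decay (WD) force this behavior on near-optimal residual networks of fixed width, without treating any features as free variables. The cause is that WD on the BN parameters supervises every block with a squared loss. As the depth grows, the optimal loss equals an explicit data-independent term plus an explicit multiple of the \emph{average depth} of the dataset: the smallest sum, over layers, of linear-probe losses that any network fitting the data attains. This holds with leading constant one, up to an additive one and a change of width by the number of classes. If the average depth is $D$, then layer $l$ of every near-optimal network has within-class variability $O((D+1)/l)$, however deep the network is. A suitable hidden layer also collapses on test data, with sample complexity independent of the depth. For random labels on $N$ samples per class, collapse begins at layer $\tilde\Theta(\sqrt N)$. Without BN, near-optimal loss gives no such guarantee.
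\end{abstract}

\section{Introduction}

Deep classifiers usually have many more layers than they need to fit their training data, and it is not well understood what training does with the rest. Batch normalization (\textbf{BN}, \citet{bn}) and weight decay (\textbf{WD}) are part of the standard recipe, but it is unclear what their combination prefers. A weight matrix followed by BN can be rescaled without changing the network, so its norm says nothing about the function computed \citep{laarhoven}.

The geometry of the learned features gives a way into this problem. \citet{papyan} discovered Neural Collapse (\NC) in the last layer of well-trained networks. Features concentrate at their class means (\textbf{NC1}), the centered means form a regular simplex (\textbf{NC2}), the classifier aligns with them (\textbf{NC3}), and the nearest class center (NCC) determines the label (\textbf{NC4}). \citet{pancao} connected \NC to BN and WD. They observed that BN turns WD on its scale vector into a penalty on the mean squared feature norm, and derived last-layer collapse at near-optimal loss in a layer-peeled model. They left open whether such guarantees reach the hidden layers, and how they change with depth.

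Experiments suggest a striking answer. Hidden layers become NCC separable from some layer onward. That layer barely moves when the network is made deeper, and it comes later when the labels are corrupted \citep{benshaul,mindepth}. \citet{mindepth} formulated this as the \emph{minimal depth hypothesis}, and the tunnel effect of \citet{tunnel} is closely related. A model with free features cannot explain it, since in such a model all datasets are equally easy.

We study two questions:
\begin{enumerate}
\item At which layer does a deep network of fixed width collapse, and what property of the data decides it?
\item What do BN and WD minimize when they are applied throughout a network?
\end{enumerate}

\subsection{Main Results}

We consider the residual architecture of \citet{resnet} with fully connected layers, trained with cross-entropy (CE) and a fixed WD coefficient on a balanced dataset with $C$ classes. Fit a linear probe to each layer of a network and add up the squared losses of the probes. The least value of this sum, over all networks of given widths that fit the data, is what we call the \emph{average depth} of the dataset. The training loss involves only the last layer's predictions. We show that minimizing it nevertheless minimizes this sum over all layers.

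\begin{theorem}[Informal version of Theorems~\ref{thm:cert} and~\ref{thm:main}]\label{thm:informal}
Let $D_-$ and $D_+$ be the average depths of the dataset when both widths are decreased, respectively increased, by $C$. Suppose the stabilizing constant of BN is zero or small enough. There are explicit data-independent numbers $m_L$ and $\epsilon_L\asymp m_L/L$ such that, as the depth $L$ grows,
\[
D_+-o(1)\ \le\ \frac{\text{optimal loss}-m_L}{\epsilon_L}\ \le\ D_-+1+o(1).
\]
For large $L$, every network within $\epsilon_L$ of the optimal loss satisfies the following at every layer $l$, on average over classes and pairs of classes:
\begin{enumerate}
\item (NC1) The intra-class cosine similarity is $1-O((D_-+1)/l)$.
\item (NC2) The inter-class cosine similarity is within $O(\sqrt{(D_-+1)/l})$ of $-\frac1{C-1}$.
\end{enumerate}
Moreover, the NCC training errors of all $L$ layers add up to $O(D_-+1)$. The implied constants are absolute.
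\end{theorem}

Our contributions are as follows.
\begin{itemize}
\item \textbf{The objective behind BN and WD.} We identify the data-dependent part of the optimal loss with the average depth of the dataset (Theorem~\ref{thm:main}). This is a quantity of circuit complexity, defined without reference to weight norms.
\item \textbf{\NC in the hidden layers.} We bound NC1--NC4 at every layer in the near-optimal regime (Theorem~\ref{thm:cert}). This answers the question of \citet{pancao} for residual networks, and proves the minimal depth hypothesis for their near-minimizers (Corollary~\ref{cor:depth}).
\item \textbf{Test data, random labels and the need for BN.} A hidden layer collapses on test data at a rate independent of $L$ (Theorem~\ref{thm:test}). We locate the onset of collapse for random labels up to logarithmic factors (Corollary~\ref{cor:random}), and show that the guarantee fails without BN (Proposition~\ref{prop:nobn}).
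\end{itemize}

\subsection{Related Work}

\textbf{Neural Collapse.} Most of the theory treats last-layer features as free variables \citep{mixon,lu,zhu}. In deep versions of this model, hidden-layer collapse is optimal for two classes \citep{suk23} but is in general beaten by low-rank solutions \citep{suk24,garrod}. \citet{zangrando} prove optimality of hidden-layer NC1 under additional constraints. For complete networks, \citet{ergen} obtain last-layer collapse at the optimum of wide BN networks, and \citet{jacot24} treat wide networks that end in several linear layers.

The closest result is that of \citet{suk25}. They prove that global optima of LayerNorm ResNets and transformers approach \NC in the last layer as $L\to\infty$. For blocks with two weight matrices they need vanishing WD. We use two-matrix blocks and constant WD, control every layer, and determine where collapse begins. Like them and \citet{boix}, we use the fact that a displacement becomes cheaper when it is split among many blocks. Appendix~\ref{app:compare} compares the settings.

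\textbf{Weight Decay.} \citet{gai} bound the kinetic energy of a ResNet by its WD penalty, and \citet{karkar} penalize that energy explicitly. \citet{pfc} derive progressive collapse from the assumption that features move along straight lines, a pattern also observed by \citet{lipapyan}. The link between WD and kinetic energy is theirs. We show that with BN the link is exact, and we analyze the resulting problem for blocks of limited capacity. For plain networks without BN, the large-depth expansion of the WD cost is led by a notion of rank \citep{jacot23}.

\textbf{Batch Normalization.} Our starting point is the BN norm identity of \citet{pancao}, which we apply to every residual branch. We also adopt their near-optimal viewpoint and their cosine measures. Our treatment of the classifier follows the Jensen argument of \citet{lu} and the balancing of weight and feature norms in \citet{zhu}. It is known that nonnegative free features collapse to an orthogonal frame; see \citet{hongling}.

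\textbf{Effective Depth and Generalization.} Linear probes are due to \citet{alain}, and explicit supervision of hidden layers to \citet{lee}. Average depth is related to the prediction depth of \citet{baldock}, which is measured on a single trained network. \citet{mindepth} and \citet{pinto} proposed that early collapse helps generalization, with bounds that take early collapse as given. \citet{galanti} transfer collapse to test data by uniform convergence over the whole feature class, and \citet{hui} show that last-layer collapse often fails to transfer.

\section{Theoretical Results}

\subsection{Problem Setup and Notations}

The training set has $C\ge2$ classes with $N$ inputs in $\R^p$ each, and $n=CN$. We write $\E$ for the average over training pairs $(x,y)$, $e_c\in\R^C$ for the one-hot vectors, and $\sigma$ for the ReLU. Constants in $O(\cdot)$ are absolute unless stated otherwise. A tilde hides logarithmic factors.

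\paragraph{Residual Network with Batch Normalization.} A BN layer with parameters $\gamma,\beta$ and stabilizing constant $\tau\ge0$ acts on each coordinate by
\[
\BN(z)^{(j)}=\gamma^{(j)}\frac{z^{(j)}-\E z^{(j)}}{\sqrt{\Var z^{(j)}+\tau}}+\beta^{(j)} .
\]
The fraction is read as $0$ if its denominator vanishes. The statistics are those of the training set, also when the network is evaluated on new inputs. A network of depth $L$ and widths $(d,d')$ computes $h_0=0$ and
\begin{equation}\label{eq:net}
h_l=\sigma(h_{l-1}+r_l)\in\R^d,\qquad
r_l=\begin{cases}\BN_1(A_1x),&l=1,\\ \BN_l\big(B_l\,\sigma(\BN'_l(A_lh_{l-1}))\big),&2\le l\le L.\end{cases}
\end{equation}
Each block $l\ge2$ has $d'$ hidden units. The logits are $z=Wh_L$, and $w_c$ is the $c$th row of $W$. A network without its classifier is a \emph{backbone}.

\paragraph{Cross-Entropy Loss and Weight Decay.} Let $\gamma_l,\beta_l$ be the parameters of $\BN_l$. Let $\theta_{\rm int}$ collect the interior parameters, namely $A_l$, $B_l$ and those of $\BN'_l$. The loss is
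\begin{equation}\label{eq:loss}
\Loss(\theta)=\E\,\CE(z,y)+\frac\lambda2\Big(\|W\|_F^2+\sum_{l=1}^L\big(\|\gamma_l\|^2+\|\beta_l\|^2\big)\Big)+\frac{\lambda'}2\|\theta_{\rm int}\|^2,
\end{equation}
with $\lambda>0$ and $\lambda'\ge0$. Ordinary WD on all parameters is the case $\lambda'=\lambda$.

\paragraph{Excess Loss.} Define
\begin{equation}\label{eq:const}
q=\lambda\sqrt{\frac{C-1}{L}},\qquad a=\log\frac{(C-1)(1-q)}{q},\qquad m_L=qa-\log(1-q),\qquad \epsilon_L=\frac{qa}{2L}.
\end{equation}
We assume throughout that $q\le1/4$, that is, $L\ge16\lambda^2(C-1)$. Then $a>1$ and $m_L/(6L)\le\epsilon_L\le m_L/(2L)$. We will see that $m_L$ is the loss of an ideal network in which every layer, including the first, adds $\eta e_y$ to the features, where $\eta=\sqrt{qa/(\lambda L)}$. The WD cost of one such layer is $\lambda\eta^2/2=\epsilon_L$. We measure excess loss in this unit:
\[
K(\theta)=\frac{\Loss(\theta)-m_L}{\epsilon_L},\qquad K_L^*=\inf_\theta K(\theta).
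\]
The normalized increments, features and class prototypes are
\[
v_l=\frac{h_l-h_{l-1}}\eta,\qquad g_l=\frac{h_l}{l\eta}=\frac1l\sum_{j=1}^lv_j,\qquad u_c=\E[g_L\mid y=c].
\]

\subsection{Layerwise Measures of Neural Collapse}

Following \citet{pancao}, let $\mathit{inter}^{(l)}_{c,c'}$ be the mean cosine of the angle between the centered features $h_l-\E h_l$ of a sample of class $c$ and a sample of class $c'$. The mean is over all $N^2$ pairs, and $\mathit{intra}^{(l)}_c$ is the same quantity for $c'=c$. The zero vector is assigned an arbitrary fixed direction. Let $\err_l$ be the training error of the NCC classifier on $h_l$, with ties counted as errors. We also use the distance to the prototypes,
\[
\Delta_l=\E\|g_l-u_y\|^2 .
\]

\paragraph{Average Depth.} The \emph{probe loss} of layer $l$ and the \emph{cumulative probe loss} of a $k$-layer backbone are
\[
R_l=\min_{\varphi\text{ affine}}\E\|\varphi(h_l)-e_y\|^2\in[0,1),\qquad V=\sum_{l=1}^kR_l .
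\]
The backbone is \emph{complete} if $R_k=0$. The \emph{average depth} of the dataset is
\[
D(d,d')=\inf\{V:\text{ complete backbones of widths $(d,d')$ and any depth}\}.
\]
If $R_l$ were the fraction of samples whose label is still unavailable at layer $l$, then $V$ would be the mean number of layers that a sample has to wait. This explains the name. The average depth does not depend on $\lambda$, $\lambda'$ or $\tau$ (Lemma~\ref{lem:fold}). It is finite when the inputs are distinct and $d,d'\ge2C$ (Lemma~\ref{lem:mlp}).

\subsection{Main Results}

We first state a bound that holds for every choice of parameters. It shows that $K(\theta)$ acts as the number of layers that a network may use before it collapses.

\begin{theorem}[\NC at every layer]\label{thm:cert}
For any $\tau,\lambda'\ge0$, let $\theta$ satisfy $K(\theta)\le K$. Then $\sum_{l=1}^L\Delta_l\le4K$. For every $l\le L$ we have $\Delta_l\le K/l$ and
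\begin{align*}
\textup{(NC1)}\qquad&\Avg_c\ \mathit{intra}^{(l)}_c\ge1-O(K/l),\\
\textup{(NC2)}\qquad&\Avg_{c\ne c'}\ \Big|\mathit{inter}^{(l)}_{c,c'}+\frac1{C-1}\Big|=O\big(\sqrt{K/l}\big),\\
\textup{(NC3)}\qquad&\E\cos_\angle(w_y,\,h_l-\E h_l)\ge1-O(K/l).
\end{align*}
If in addition $L\ge1000\,C^2K$, then
\[
\textup{(NC4)}\qquad \err_l=O(K/l),\qquad\sum_{l=1}^L\err_l=O(K),\qquad\sum_{l=1}^LR_l\le5K.
\]
\end{theorem}

By Markov's inequality, (NC1)--(NC3) hold for all but a $\delta$ fraction of the classes or pairs, with error terms divided by $\delta$. The theorem rests on the following inequality.

\begin{lemma}[WD on BN parameters is deep supervision]\label{lem:key}
For every $\theta$,
\[
\Loss(\theta)\ \ge\ m_L+\epsilon_L\sum_{l=1}^L\E\|v_l-u_y\|^2 .
\]
\end{lemma}

In other words, every block is charged for the squared distance between its increment and the prototype of the true class. The network lowers its CE loss by building a large class signal, and the cheapest way to do so is to share the work equally among all blocks. A block can take its share only if the label has already been computed. Each layer of delay therefore costs about $\epsilon_L$.

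The main theorem shows that this delay is all that the network pays for. The computation of the label can run at a negligible scale, because the next BN layer restores its size at no cost.

\begin{theorem}[BN and WD minimize average depth]\label{thm:main}
Let $d,d'>C$, and suppose that $\tau=0$ or $\lambda'=0$.
\begin{enumerate}
\item[(a)] Suppose a complete backbone of widths $(d-C,d'-C)$ has $k<L$ layers and cumulative probe loss $V$. Then $K_L^*\le(1+V)\frac L{L-k}$. Hence every $\theta$ with $\Loss(\theta)\le\inf\Loss+\epsilon$ satisfies the conclusions of Theorem~\ref{thm:cert} with
\[
K=(1+V)\frac{L}{L-k}+\frac\epsilon{\epsilon_L}.
\]
\item[(b)] For a fixed dataset, fixed widths and fixed $\lambda$,
\[
D(d+C,d'+C)\ \le\ \liminf_{L\to\infty}K_L^*\ \le\ \limsup_{L\to\infty}K_L^*\ \le\ D(d-C,d'-C)+1 .
\]
\end{enumerate}
If $\tau$ and $\lambda'$ are both positive, the lower bound in (b) is unchanged. The bounds in (a) then hold up to any prescribed additive $\zeta>0$ once $\tau\le\tau_0$. With all else fixed, $\tau_0$ is inverse polynomial in $L$.
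\end{theorem}

Combining the two theorems, a sufficiently deep near-optimal network has cumulative probe loss at most $5D(d-C,d'-C)+O(1)$. Up to this factor, it makes the labels linearly available as early as any slightly narrower network can. In terms of ordinary depth we obtain the following.

\begin{corollary}[Minimal depth]\label{cor:depth}
Let $3C\le d\le d'$, and suppose that $\tau=0$ or $\lambda'=0$. Suppose that some backbone of depth $k_0$ and widths $(d-C,d'-C)$, followed by an affine classifier, has no training errors. A plain ReLU network with $k_0$ hidden layers of width $d-C$ also qualifies. Put $k=k_0+\lceil\log_2C\rceil+1$. If $L\ge3000\,C^2k$ and $\Loss(\theta)\le\inf\Loss+k\epsilon_L$, then Theorem~\ref{thm:cert} applies with $K=3k$. In particular, every layer beyond $O(k/\delta)$ has NCC error at most $\delta$, whatever the value of $L$.
\end{corollary}

Coarser optimization still gives information. A loss within a factor $1+\delta$ of the optimum adds $O(\delta L)$ to $K$, so NC1 holds at layer $l$ up to $O((k+\delta L)/l)$.

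\subsection{Conclusion}

In a residual network, BN and WD together penalize the number of layers spent computing the label, averaged over the samples. Near-optimal networks compute the label early, and their remaining blocks move each sample along a nearly straight line in the direction of its class prototype. This produces \NC in all layers well past the average depth.

\section{Implications for Generalization and the Role of BN}

\subsection{Relationship with Test Data}

Suppose that the inputs of class $c$ are $N$ independent draws from a distribution $\mathcal P_c$. A test pair has a uniform label $y$ and an input $x\sim\mathcal P_y$. Let $\err_l^{\rm test}$ be the test error of the NCC classifier formed from the training means at layer $l$. Put $M=d(p+d+d')$.

\begin{theorem}[Collapse on test data]\label{thm:test}
With probability at least $1-\delta$, the following holds for all $L$, all $\theta$ and $K$ with $K(\theta)\le K\le L/(1000\,C^2)$, and all $l\le L$:
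\[
\E_{\rm test}\min\{1,\|g_l-u_y\|^2\}+\err_l^{\rm test}=O(\Delta_l+\zeta_l)=O\Big(\frac Kl+\zeta_l\Big),
\]
where $\zeta_l=\big(l^2M\log(lM)\log(2N)+\log(C/\delta)\big)/N$.
\end{theorem}

For $K\ge1$, take $l=\lceil(KN/M)^{1/3}\rceil$ in a network that has this many layers. The bound becomes $\tilde O\big((K^2M/N)^{1/3}\big)$. If the true labels are computed by a network of depth $k_0$ as in Corollary~\ref{cor:depth}, we can take $K=3k$ for every $N$. Then $\tilde O(k^2M/\xi^3)$ samples per class give test error $\xi$ at this layer. Thus the sample complexity is set by the depth that the task requires, even when the trained network is deep enough to fit arbitrary labels.

\subsection{Relationship with Random Labels}

For such structured labels, the onset of collapse stays bounded as $N$ grows. For random labels it does not, in line with the experiments of \citet{mindepth}.

\begin{corollary}\label{cor:random}
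Fix $C$, $p$, $\lambda$ and widths $d,d'\ge C+\max\{12,2C\}$, and suppose that $\tau=0$ or $\lambda'=0$. Let every $\mathcal P_c$ be uniform on $[0,1]^p$. With probability $1-o(1)$ as $N\to\infty$, for all sufficiently large $L$, every $\theta$ with $\Loss(\theta)\le\inf\Loss+\epsilon_L$ satisfies $K(\theta)=\tilde\Theta(\sqrt N)$ and
\[
\Delta_l=\Omega(1)\quad\text{for } l\le\frac{\sqrt N}{\log^2N},\qquad\qquad\Delta_l=\tilde O\Big(\frac{\sqrt N}{l}\Big)\quad\text{for all } l\le L.
\]
The implied constants depend only on the fixed quantities, and the hidden logarithms are in $N$.
\end{corollary}

Both kinds of labels lead to collapse in the last layer. What distinguishes them is the layer at which collapse begins.

\subsection{Relationship with the Presence of BN}

\begin{proposition}\label{prop:nobn}
Let $d,d'\ge3C$ and $n\ge12(d+1)$. Take the inputs $1,\dots,n\in\R$, labeled cyclically, and fix $\lambda>0$.
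\begin{enumerate}
\item With BN, and with $\tau=0$ or $\lambda'=0$, every sequence of networks whose loss is within a factor $1+o(1)$ of optimal as $L\to\infty$ has $\sum_lR_l=o(L)$.
\item Replace each BN layer by a trainable bias, and decay all parameters with coefficient $\lambda$. Then some sequence of networks whose loss is within a factor $1+o(1)$ of optimal has $\sum_lR_l\ge(1-o(1))L/4$.
\end{enumerate}
\end{proposition}

\section{Limitations and Future Work}

\begin{itemize}
\item Our results describe all near-minimizers, but we do not prove that gradient methods reach one, and we report no experiments. \citet{mindepth} stated their hypothesis for SGD on networks without skip connections. That form is not settled here.
\item When all parameters are decayed, the upper bound needs $\tau$ to be small in terms of $L$ and the data. We do not treat the limit $L\to\infty$ at fixed positive $\tau$ and $\lambda'$. The upper bound also uses full-batch statistics. Theorem~\ref{thm:cert} has neither restriction: its proof applies to any branch that ends in BN, with statistics taken over any partition into mini-batches.
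\item Theorem~\ref{thm:test} is useful for early layers. It gives no depth-independent guarantee for the network's final output.
\item The two sides of Theorem~\ref{thm:main}(b) involve slightly different widths. They differ when the average depth is sensitive to $2C$ additional channels.
\end{itemize}

\newpage
\appendix

\section{Comparison with Other Theoretical Works}\label{app:compare}

\begin{table}[h]
\centering\small
\begin{tabular}{lllc}
\toprule
&Model&Layers&Onset\\
\midrule
\citet{pancao}&layer-peeled, with BN&last&\\
\citet{ergen}&wide network with BN&last&\\
\citet{suk23}&free features, two classes&those above the free features&\\
\citet{pfc}&ResNet, straight paths assumed&all&\\
\citet{jacot24}&wide network, linear head&last&\\
\citet{suk25}&LayerNorm ResNet, transformer&last&\\
This work&BN ResNet of fixed width&all&\checkmark\\
\bottomrule
\end{tabular}
\caption{``Layers'' lists where collapse is proved. ``Onset'' indicates that the layer at which collapse begins is characterized in terms of the data.}
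\end{table}

\section{Proofs}

Let $\kappa=C/(C-1)\le2$ and $\Pi=I_C-\frac1C\mathbf 1\mathbf 1^\top$. For a family indexed by the classes, a dot denotes centering, as in $\dot u_c=u_c-\Avg_{c'}u_{c'}$. Put $\omega_c=L\eta\,w_c/a$, so that $z_c=a\langle\omega_c,g_L\rangle$. The features are nonnegative, so
\[
T_c:=\Avg_{c'\ne c}\langle u_c,u_{c'}\rangle\ge0,\qquad T:=\E T_y\ge0.
\]
Since $\kappa\dot u_c=u_c-\Avg_{c'\ne c}u_{c'}$, we have
\begin{equation}\label{eq:center}
\kappa\langle\dot u_c,u_c\rangle=\|u_c\|^2-T_c,\qquad\E\|u_y\|^2=\kappa\E\|\dot u_y\|^2+T .
\end{equation}
Let $\pi_c$ be the distribution with mass $1-q$ on $c$ and $q/(C-1)$ on each other class. Its entropy is $m_L$. Write $\KL_c(z)=\KL(\pi_c\,\|\,\mathrm{softmax}(z))$, and define the margin $\mu_c(z)=z_c-\Avg_{c'\ne c}z_{c'}$. The cross-entropy of $\mathrm{softmax}(z)$ against $\pi_c$ equals $\CE(z,c)+q\mu_c(z)$, and it also equals $m_L+\KL_c(z)$. Hence
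\begin{equation}\label{eq:smooth}
\CE(z,c)=m_L+\KL_c(z)-q\mu_c(z).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{lemma}[Detailed version of Lemma~\ref{lem:key}]\label{lem:full}
For every $\theta$,
\[
K(\theta)\ \ge\ \sum_{l=1}^L\E\|v_l-u_y\|^2+L\Big(T+\kappa\,\E\|\omega_y-\dot u_y\|^2+\frac2{qa}\,\E\,\KL_y(z)\Big).
\]
\end{lemma}

\begin{proof}
Each normalized coordinate in BN has mean zero and variance at most one. Therefore $\E\|r_l\|^2\le\|\gamma_l\|^2+\|\beta_l\|^2$, which is the norm identity of \citet{pancao} with $\beta$ and $\tau$ included. Since $h_{l-1}=\sigma(h_{l-1})$ and $\sigma$ is $1$-Lipschitz, $\|h_l-h_{l-1}\|\le\|r_l\|$. Also $\sum_lv_l=Lg_L$ and $\E\langle g_L,u_y\rangle=\E\|u_y\|^2$. With \eqref{eq:center}, these facts give
\[
\frac\lambda2\sum_l\big(\|\gamma_l\|^2+\|\beta_l\|^2\big)\ \ge\ \epsilon_L\sum_l\E\|v_l\|^2
=\epsilon_L\sum_l\E\|v_l-u_y\|^2+\frac{qa}2\big(\kappa\E\|\dot u_y\|^2+T\big).
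\]
From $\lambda^2C/L=\kappa q^2$ we get
\begin{equation}\label{eq:W}
\frac\lambda2\|W\|_F^2=\frac{\lambda Ca^2}{2L^2\eta^2}\,\E\|\omega_y\|^2=\frac{\kappa qa}2\,\E\|\omega_y\|^2 .
\end{equation}
Next, $\mu_y(z)=\kappa a\langle\dot\omega_y,g_L\rangle$ has mean $\kappa a\,\E\langle\dot\omega_y,u_y\rangle=\kappa a\,\E\langle\omega_y,\dot u_y\rangle$. So \eqref{eq:smooth} gives
\[
\E\,\CE(z,y)=m_L+\E\,\KL_y(z)-\kappa qa\,\E\langle\omega_y,\dot u_y\rangle .
\]
Add the three displays and complete the square in $\omega_y-\dot u_y$. Discard the penalty on $\theta_{\rm int}$ and divide by $\epsilon_L=qa/(2L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

Put $\rho=K/L$. Let $U$ have columns $u_1,\dots,u_C$, and let $G=U^\top U$. We first show that the prototypes are nearly orthonormal.

\begin{lemma}\label{lem:ortho}
If $K(\theta)\le K$, then $T\le\rho$, $\E(\|u_y\|-1)^2\le4\rho$, and
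\[
\|G-I\|_{\rm op}\le4\sqrt{C\rho}+4C\rho+C^2\rho .
\]
The right side is less than $1/8$ when $L\ge1000\,C^2K$.
\end{lemma}

\begin{proof}
The bound on $T$ is part of Lemma~\ref{lem:full}. Write the mean margin of class $c$ as $a(1+\nu_c)$, so that $1+\nu_c=\kappa\langle\dot\omega_c,u_c\rangle$. Jensen's inequality gives $\CE(z,c)\ge\log(1+(C-1)e^{-\mu_c(z)})$, and this lower bound is convex in the margin. Using \eqref{eq:smooth} and $(C-1)e^{-a}=q/(1-q)$, we obtain
\[
\E[\KL_c(z)\mid y=c]\ge F(a\nu_c),\qquad F(s)=\log(1-q+qe^{-s})+qs .
\]
We have $F(0)=0$ and $F'(s)=q(1-q)(1-e^{-s})/(1-q+qe^{-s})$. This derivative has the sign of $s$, and its modulus is at least $q(1-q)(1-e^{-|s|})$. With $\psi(s)=\min\{s^2,|s|\}$ and $q\le1/4$, it follows that
\[
F(s)\ge q(1-q)\big(|s|-1+e^{-|s|}\big)\ge\tfrac13q(1-q)\psi(s)\ge\tfrac14q\,\psi(s).
\]
Since $a\ge1$, we have $\psi(a\nu)\ge a\psi(\nu)$, and so $\E\psi(\nu_y)\le\frac4{qa}\E\,\KL_y(z)$.

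Let $\xi_c=\kappa(\dot\omega_c-\dot u_c)$. Centering does not increase a mean square, so $\E\|\xi_y\|^2\le2\kappa\E\|\omega_y-\dot u_y\|^2$. Lemma~\ref{lem:full} now yields
\begin{equation}\label{eq:budget}
\E\big[\psi(\nu_y)+T_y+\|\xi_y\|^2\big]\le2\rho .
\end{equation}
Fix $c$, and put $\alpha=\|u_c\|$ and $\chi=|\alpha-1|$. By \eqref{eq:center}, $\alpha^2-1=\nu_c+T_c-\langle\xi_c,u_c\rangle$. Hence $\chi(\alpha+1)\le|\nu_c|+T_c+\alpha\|\xi_c\|$. Multiplying by $\chi/(\alpha+1)\le\min\{\chi,1\}$ gives
\[
\chi^2\le|\nu_c|\min\{\chi,1\}+T_c+\chi\|\xi_c\|\le\Big(\frac{\chi^2}4+\psi(\nu_c)\Big)+T_c+\Big(\frac{\chi^2}4+\|\xi_c\|^2\Big).
\]
With \eqref{eq:budget}, this proves $\E(\|u_y\|-1)^2\le4\rho$.

In particular $\chi\le2\sqrt{C\rho}$ for every class, so each diagonal entry of $G-I$ has modulus at most $4\sqrt{C\rho}+4C\rho$. The off-diagonal entries are nonnegative and add up to $C(C-1)T\le C^2\rho$. This proves the operator norm bound.
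\end{proof}

The next lemma will be used for both training and test data.

\begin{lemma}\label{lem:ncc}
Suppose $\|u_c-u_{c'}\|\ge1$ for all $c\ne c'$. Under any law of $(x,y)$ with uniform $y$, the NCC classifier formed from the training means at layer $l$ errs with probability at most $\Pr(\|g_l-u_y\|>1/8)+128\Delta_l$.
\end{lemma}

\begin{proof}
The classifier is unchanged when $h_l$ is replaced by $g_l$. Call the training mean of $g_l$ in class $c$ \emph{displaced} if it is more than $1/8$ away from $u_c$. By Jensen's and Markov's inequalities, at most a fraction $64\Delta_l$ of the means are displaced. Call class $c$ \emph{bad} if its own mean is displaced, or if some displaced mean lies within $3/8$ of $u_c$. A point lies within $3/8$ of at most one prototype. So at most a fraction $128\Delta_l$ of the classes are bad.

Suppose that $y$ is not bad and $\|g_l-u_y\|\le1/8$. Then $g_l$ is within $1/4$ of the mean of class $y$. It is more than $1/4$ from every displaced mean, and at least $3/4$ from every other mean. It is therefore classified correctly.
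\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
We have $g_l-u_y=\frac1l\sum_{j\le l}(v_j-u_y)$. By Cauchy--Schwarz and Lemma~\ref{lem:key}, $\Delta_l\le K/l$. Hardy's inequality states that $\sum_l(\frac1l\sum_{j\le l}t_j)^2\le4\sum_lt_l^2$. Applied to $t_j=\|v_j-u_y\|$ for each sample, it gives $\sum_l\Delta_l\le4K$.

\emph{NC1--NC3.} These claims are trivial if $K>l$, so assume $\rho\le K/l\le1$. Let $s_c=\sqrt\kappa\,\dot u_c$. These vectors have Gram matrix $\kappa\Pi G\Pi$. Splitting $G$ into its diagonal and off-diagonal parts gives
\[
\|s_c\|^2=\alpha_c^2+T-2T_c,\qquad\text{where }\ \alpha_c=\Big(\sum_j\kappa\Pi_{cj}^2\|u_j\|^2\Big)^{1/2}.
\]
The matrix with entries $\kappa\Pi_{cj}^2$ is doubly stochastic. The triangle inequality in the weighted $\ell_2$ norm gives $(\alpha_c-1)^2\le\sum_j\kappa\Pi_{cj}^2(\|u_j\|-1)^2$, and hence $\E(\alpha_y-1)^2\le4\rho$. Also $(\|s_c\|-\alpha_c)^2\le\big|\|s_c\|^2-\alpha_c^2\big|\le T+2T_c$. Therefore $\E(\|s_y\|-1)^2\le14\rho$.

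If $\hat\xi$ is the unit direction of a vector $\xi$, then for any $s$,
\[
\|\hat\xi-s\|\le\big|\|\xi\|-1\big|+\|\xi-s\|\le2\|\xi-s\|+\big|\|s\|-1\big| .
\]
We apply this with $s=s_y$ to two vectors. The first is $\xi=\sqrt\kappa(g_l-\E g_l)$, for which $\E\|\xi-s_y\|^2\le\kappa\Delta_l$. The second is $\xi=\sqrt\kappa\,\omega_y$, for which $\E\|\xi-s_y\|^2\le\rho$. Writing $\hat h$ and $\hat w_y$ for the directions of $h_l-\E h_l$ and $w_y$, we obtain
\begin{equation}\label{eq:dir}
\E\|\hat h-s_y\|^2=O(K/l),\qquad\E\|\hat w_y-s_y\|^2=O(K/l).
\end{equation}
NC3 follows, since one minus the cosine equals $\frac12\|\hat h-\hat w_y\|^2$.

Let $\bar h_c=\E[\hat h\mid y=c]$. Then $\mathit{intra}^{(l)}_c=\|\bar h_c\|^2$ and $\mathit{inter}^{(l)}_{c,c'}=\langle\bar h_c,\bar h_{c'}\rangle$. The number $1-\|\bar h_c\|^2$ is the variance of $\hat h$ in class $c$, so it is at most $\E[\|\hat h-s_c\|^2\mid y=c]$. This proves NC1.

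For NC2, we have
\[
|\langle\bar h_c,\bar h_{c'}\rangle-\langle s_c,s_{c'}\rangle|\le\|\bar h_c-s_c\|+\|s_c\|\,\|\bar h_{c'}-s_{c'}\| .
\]
By \eqref{eq:dir} and Cauchy--Schwarz, the right side averages to $O(\sqrt{K/l})$. For $c\ne c'$ we also have $\langle s_c,s_{c'}\rangle+\frac1{C-1}=\kappa(\Pi(G-I)\Pi)_{cc'}$. Multiplication by $\Pi$ on either side at most doubles the entrywise $\ell_1$ norm. By Lemma~\ref{lem:ortho}, the entrywise $\ell_1$ norm of $G-I$ is $O(C\sqrt\rho+C^2\rho)$. Dividing by the number $C(C-1)$ of pairs proves NC2.

\emph{NC4.} If $L\ge1000\,C^2K$, then $G\succeq\frac78I$. Hence $\|u_c-u_{c'}\|^2\ge7/4$, and Lemma~\ref{lem:ncc} gives $\err_l\le192\Delta_l$. The left inverse $U^+=G^{-1}U^\top$ maps $u_c$ to $e_c$ and satisfies $\|U^+\|_{\rm op}^2\le8/7$. The probe $U^+g_l$ therefore gives $R_l\le\frac87\Delta_l$. The three claims follow from $\Delta_l\le K/l$ and $\sum_l\Delta_l\le4K$.
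\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It is convenient to build networks without normalization and to insert BN afterwards. An \emph{affine backbone} follows the recursion $h_l=\sigma(h_{l-1}+r_l)$ with
\begin{equation}\label{eq:affine}
r_1=A_1x+b_1,\qquad r_l=B_l\,\sigma(A_lh_{l-1}+b_l')+b_l\quad(l\ge2).
\end{equation}
A block can output any affine function $F(h_{l-1})\in\R^C$ on the training set with $C$ hidden units. Indeed, $F=\sigma(F+b\mathbf 1)-b\mathbf 1$ there for large $b$.

\begin{lemma}[The WD cost of a branch is its energy]\label{lem:fold}
Every BN backbone is an affine backbone of the same size. Conversely, for every affine backbone, $\tau\ge0$ and $s>0$, there is a BN backbone of the same size with the same training features and
\[
\|\gamma_l\|^2+\|\beta_l\|^2=\E\|r_l\|^2+d\tau/s^4 .
\]
If $s\le1$, it also satisfies $\|\theta_{\rm int}\|^2\le s^2\Gamma+Ld'\tau$, where
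\[
\Gamma=\|A_1\|_F^2+\sum_{l\ge2}\big(\|A_l\|_F^2+\|B_l\|_F^2+\E\|A_lh_{l-1}+b'_l\|^2\big).
\]
\end{lemma}

\begin{proof}
With its statistics fixed, BN is an affine map. This proves the first claim. For the converse, use the matrix $s^2A_1$ in the first layer and the matrices $sA_l,sB_l$ in block $l$. Let $t_l=A_lh_{l-1}+b'_l$. Give $\BN'_l$ the coordinatewise scales $\sqrt{s^2\Var t_l+\tau}$ and the shift $s\,\E t_l$. Its output is then $st_l$.

By homogeneity of $\sigma$, the input of $\BN_l$ is $s^2(r_l-b_l)$, and the same holds for $l=1$. The choices $\gamma_l=\sqrt{\Var r_l+\tau/s^4}$, taken coordinatewise, and $\beta_l=\E r_l$ make its output equal to $r_l$. Summing the squares of the parameters gives both formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write the given complete backbone in affine form, with features $\tilde h_l$, branch outputs $\tilde r_l$ and optimal probes $\varphi_l$. Extend it by zero blocks, so that $\tilde h_l=\tilde h_k$ for $l\ge k$. Define the guesses $o_0=0$ and $o_j=\sigma(\varphi_j(\tilde h_j))$ for $1\le j<k$, and put
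\[
\xi=\sum_{j=0}^{k-1}(o_j-e_y),\qquad Q=\sum_{j=0}^{k-1}\|o_j-e_y\|^2 .
\]
Since $\sigma$ fixes $e_y$ and is $1$-Lipschitz, $\E Q\le1+V$. By Cauchy--Schwarz, $\|\xi\|^2\le kQ$.

For $t>0$ we construct an affine backbone of widths $(d,d')$ with features $h_l=(t\tilde h_l,\ \eta f_l)$. Here $f_l\in\R^C$ is defined by $f_0=0$ and
\[
f_l-f_{l-1}=\begin{cases}o_{l-1},&l\le k,\\[2pt] \dfrac{Le_y-f_{l-1}}{L-l+1},&l>k.\end{cases}
\]
The first $d-C$ channels run the given backbone at scale $t$, using $d'-C$ hidden units. For $2\le l\le k$, the remaining $C$ hidden units compute $o_{l-1}$ from $h_{l-1}$. For $l>k$, completeness gives $e_y=\varphi_k(\tilde h_{l-1})$ on the training set. The increment is then an affine function of $h_{l-1}$, and $C$ hidden units again suffice.

After layer $k$, the vector $f_l$ moves at constant speed along the segment from $f_k=ke_y+\xi\ge0$ to $f_L=Le_y$. Thus every $f_l$ is nonnegative, and the outer ReLU leaves it unchanged. Each of the last $L-k$ increments equals $e_y-\xi/(L-k)$. Since the $L$ increments average to $e_y$,
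\[
\sum_{l=1}^L\|f_l-f_{l-1}\|^2=L+Q+\frac{\|\xi\|^2}{L-k}\le L+\frac L{L-k}\,Q .
\]
Take $W=\big(0,\ \frac a{L\eta}\Pi\big)$. The logits are $a\Pi e_y$, so the CE loss is $-\log(1-q)$. By \eqref{eq:W}, $\frac\lambda2\|W\|_F^2=qa/2$. Since $L\epsilon_L=qa/2$,
\begin{equation}\label{eq:upper}
\E\,\CE(z,y)+\frac\lambda2\Big(\|W\|_F^2+\sum_l\E\|r_l\|^2\Big)\le m_L+\epsilon_L(1+V)\frac L{L-k}+\frac{\lambda t^2}2\sum_{l\le k}\E\|\tilde r_l\|^2 .
\end{equation}
Now insert BN by Lemma~\ref{lem:fold}. The loss of the resulting network tends to the left side of \eqref{eq:upper} as $s\to0$ if $\tau=0$, and as $s\to\infty$ if $\lambda'=0$. Letting $t\to0$ proves the bound on $K_L^*$. The second assertion follows from $K(\theta)\le K^*_L+\epsilon/\epsilon_L$.

Finally, suppose that $\tau$ and $\lambda'$ are both positive, with $\tau\le1$. Choose $t$ to be a small constant multiple of $\eta$, so that the last term of \eqref{eq:upper} is at most $\zeta\epsilon_L/2$. Choose $s=\tau^{1/6}$. Inserting BN then costs at most $\frac12(\lambda Ld+\lambda'\Gamma+\lambda'Ld')\tau^{1/3}$, which is below $\zeta\epsilon_L/2$ for small $\tau$. The numbers $\eta^{\pm1}$ and $1/\epsilon_L$ are polynomially bounded in $L$. So are the weights and activations of the construction, and hence $\Gamma$. The threshold $\tau_0$ is therefore inverse polynomial in $L$.
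\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For the upper bound, let $L\to\infty$ in (a) and take the infimum over complete backbones.

For the lower bound, let $\tau,\lambda'\ge0$ be arbitrary. Suppose $K=K(\theta)$ satisfies $L\ge\max\{1000\,C^2,20n\}K$. We will build a complete backbone of widths $(d+C,d'+C)$ from $\theta$. Add $C$ channels that hold, at layer $l$,
\[
f_l=U^+h_{l-1}/\eta+b\mathbf 1,
\]
where $b$ is large enough to make these vectors nonnegative on the training set. The vector $f_1$ is constant. For $l\ge2$, the increment $f_l-f_{l-1}$ is affine in $(h_{l-1},f_{l-1})$, so it takes $C$ additional hidden units. Now $U^+v_l$ is an affine function of $(h_l,f_l)$. Hence the probe loss of layer $l$ of the enlarged backbone is at most
\[
E_l:=\E\|U^+v_l-e_y\|^2,\qquad\text{and}\qquad\sum_{l=1}^LE_l\le\|U^+\|_{\rm op}^2K\le\frac K{1-\|G-I\|_{\rm op}}
\]
by Lemma~\ref{lem:key}.

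Some layer $j$ has $E_j\le\frac87K/L\le\frac1{16n}$. At this layer, $\|U^+v_j-e_y\|\le1/4$ for every training sample. Discard the later layers and append one block that sets
\[
f_{j+1}=\sigma\big(\mathbf 1-\sigma(\tfrac32\mathbf 1-2U^+v_j)\big)=e_y .
\]
This block uses $C$ hidden units for the inner ReLU and $C$ to read and cancel $f_j$, and $2C\le d'+C$. The resulting backbone is complete, so
\[
D(d+C,d'+C)\le\frac{K(\theta)}{1-\|G-I\|_{\rm op}} .
\]
If $\liminf K_L^*$ is infinite, there is nothing to prove. Otherwise choose depths $L\to\infty$ and parameters for which $K(\theta)$ tends to this limit inferior. Then $\rho\to0$, and Lemma~\ref{lem:ortho} gives $\|G-I\|_{\rm op}\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:depth}}

\begin{lemma}\label{lem:mlp}
Let $2C\le d_0\le d_0'$.
\begin{enumerate}
\item The hidden layers of a plain ReLU network of width $d_0$ are realized on the training set by a backbone of the same depth and widths $(d_0,d_0')$.
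\item If a backbone of these widths, followed by an affine classifier, has no training errors, then appending $\lceil\log_2C\rceil+1$ layers makes it complete.
\item If the inputs are distinct, a complete backbone of widths $(2C,2C)$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fold} we may use affine backbones. Narrower networks are padded with zeros.

(1) The first layers have the same form. For $h\ge0$, the branch $(A-I)\sigma(h)+b$ gives the next layer $\sigma(Ah+b)$.

(2) By the same construction we may append plain layers of width $2C$. Scale and shift the scores $z$ so that, on the training set, they are nonnegative and the correct score leads by at least $1$. Use $C$ units to carry $z$ forward. Use the other $C$ units to run a knockout tournament, with $\max\{s,t\}=\sigma(s)+\sigma(t-s)$ for $s\ge0$. After $\lceil\log_2C\rceil$ layers, $\max_cz_c$ is an affine function of the current layer. The next layer computes $\sigma(z-(\max_cz_c-1)\mathbf 1)=e_y$.

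(3) Choose an affine function $t(x)$ that is positive and injective on the inputs. Write the label $y\in\{1,\dots,C\}$ as a piecewise linear function $F$ of $t$. A plain network of width $3$ computes $F$ by carrying $t$, one hinge, and a shifted partial sum from each layer to the next. The scores $2cF-c^2$ classify every sample correctly. Now apply (1) and (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Lemma~\ref{lem:mlp} provides a complete backbone with $k$ layers and widths $(d-C,d'-C)$. It has $1+V\le k$. Since $L\ge2k$, Theorem~\ref{thm:main}(a) gives $K(\theta)\le2k+k$. The assumption on $L$ is the one required for NC4 with $K=3k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

We use three published results.
\begin{enumerate}
\item For every $d$ there is a linear map $J:\R^d\to\R^{O(d)}$ with $\|\xi\|_2\le\|J\xi\|_1\le2\|\xi\|_2$ for all $\xi$ \citep{flm}.
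\item Thresholded ReLU networks on a fixed acyclic graph with $P$ parameters and $\ell$ layers have VC dimension $O(\ell P\log P)$ \citep{bartlett}.
\item Consider a class of sets of VC dimension $\nu\ge1$ and $N$ independent samples from a law $\mathcal P$, with empirical law $\mathcal P_N$. With probability at least $1-\delta'$, every set $S$ in the class satisfies $\mathcal P(S)\le2\mathcal P_N(S)+O\big((\nu\log(2N)+\log(1/\delta'))/N\big)$. This is the relative deviation bound of Vapnik and Chervonenkis, combined with Sauer's lemma; see \citet[Theorem~5.1]{bbl}.
\end{enumerate}

\begin{proof}
Fix $l$. Consider the sets $\{x:\|J(\alpha h_l(x)-u)\|_1>t\}$, where $h_l$ ranges over affine backbones with $l$ layers and $\alpha,u,t$ are arbitrary. By Lemma~\ref{lem:fold}, this class covers layer $l$ of BN networks of every depth. It is computed by a ReLU network with $O(lM)$ parameters and $O(l)$ layers. Its VC dimension is thus $O(l^2M\log(lM))$.

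Apply the third result to each class $c$ and each $l\ge1$ with $\delta'=\delta/(2Cl^2)$, and average over the classes. With probability at least $1-\delta$, for all networks, layers and $t>0$,
\[
\Pr\nolimits_{\rm test}(\|g_l-u_y\|>t)\le2\Pr\nolimits_{\rm train}(\|g_l-u_y\|>t/2)+O(\zeta_l).
\]
Integrating against $2t\,dt$ over $[0,1]$ gives $\E_{\rm test}\min\{1,\|g_l-u_y\|^2\}\le8\Delta_l+O(\zeta_l)$. By Lemma~\ref{lem:ortho}, the prototypes are at distance at least $1$ from each other. Lemma~\ref{lem:ncc} and the case $t=1/8$ then give $\err^{\rm test}_l=O(\Delta_l+\zeta_l)$. Finally, $\Delta_l\le K/l$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}

\begin{proof}
We use \citet[Theorem~3.1]{vardi} in the following form. Take $n$ points in $\R^p$ with labels in $\{1,\dots,C\}$. Suppose that $p$, $C$, the norms of the points and the inverse of their least mutual distance are polynomially bounded in $n$. Then a plain ReLU network $F$ of width $12$ and depth $O(\sqrt{n\log n})$ outputs the label of every point.

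With probability $1-O(1/n)$, the first coordinates of our inputs are $n^{-3}$-separated, so this theorem applies. Use the scores $2cF-c^2$, Lemma~\ref{lem:mlp} and Theorem~\ref{thm:main}(a). For large $L$ they give $K(\theta)=\tilde O(\sqrt N)$, and hence $\Delta_l=\tilde O(\sqrt N/l)$.

The test label is independent of the test input, so $\err_l^{\rm test}\ge1/2$ at every layer. Apply Theorem~\ref{thm:test} with $\delta=1/N$. For $l\le\sqrt N/\log^2N$ we have $\zeta_l=o(1)$, which forces $\Delta_l=\Omega(1)$. At the largest such $l$, this gives $K(\theta)\ge l\Delta_l=\tilde\Omega(\sqrt N)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nobn}}

\begin{proof}
(1) By Lemma~\ref{lem:mlp}(3) and Theorem~\ref{thm:main}, $K_L^*$ stays bounded as $L\to\infty$. Since $m_L\le6L\epsilon_L$, a loss within a factor $1+o(1)$ of optimal implies $K(\theta)=o(L)$. Theorem~\ref{thm:cert} then gives $\sum_lR_l\le5K(\theta)=o(L)$.

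(2) The networks in question have the form \eqref{eq:affine}. Let $m_L^\circ$ be their minimal loss, which is attained because the penalty is coercive. A block with zero parameters acts as the identity and costs nothing. Hence $m^\circ_L$ is nonincreasing in $L$.

We claim that its limit is positive. A minimizer has loss at most $\log C$, so $\|\theta\|^2\le S:=2\lambda^{-1}\log C$. Its logits are Lipschitz in $x$, with constant at most
\[
\|W\|_F\|A_1\|_F\prod_{l\ge2}\big(1+\|A_l\|_F\|B_l\|_F\big)\le Se^{S/2}.
\]
For two inputs $x,x'$ with labels $c\ne c'$, the sum $(z_c-z_{c'})(x)+(z_{c'}-z_c)(x')$ is therefore bounded independently of $L$. One of the two CE losses is then bounded below by a positive constant, which proves the claim.

Take a minimizer of depth $\lceil\sqrt L\rceil$ and insert zero blocks after its first layer until its depth is $L$. Its loss is $m^\circ_{\lceil\sqrt L\rceil}=(1+o(1))m_L^\circ$, and $h_l=h_1$ for all $l\le L-\sqrt L$.

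It remains to show that $R_1\ge1/4$. An affine probe of $h_1$ is a piecewise affine function of $x\in\R$ with at most $d$ breakpoints. Among $\lfloor n/3\rfloor$ disjoint triples of consecutive inputs, it is affine on all but at most $d$. On such a triple the second difference of the probe is zero, while that of $e_y$ has norm at least $\sqrt6$. By Cauchy--Schwarz, the three squared errors add up to at least $1$. Hence $R_1\ge(\lfloor n/3\rfloor-d)/n\ge1/4$.
\end{proof}

\end{document}
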